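# The Price of Design Adaptivity for Conditional Quantile Derivatives under Sparse Doubling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goh (2012) proposed estimating conditional quantiles and their derivatives so that no term of the bias expansion involves the design density, and expected this to help most where the design is sparse. This paper determines what the property costs there. The design follows any doubling measure, so its density may vanish or fail to exist. The kernel is a compactly supported polynomial, and the conditional density is Lipschitz and bounded away from zero and infinity near the quantile.

Design adaptivity to order $p$ at bandwidth $h$ is posed as a minimax problem over functions lying within a given envelope of a polynomial of degree less than $p$. Up to constants free of $p$, the squared minimax error is the variance of inverse-density weighting, with the design averaged at scale $h/B$. Here $B$ is a partial Carleman sum of the envelope. The lower bound holds for every estimator and sample size. It is attained without knowledge of the design once the local sample size exceeds a power of $B$ and of the relative window width.

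If the Carleman series diverges, the variance inflation is bounded over all orders, locations and bandwidths exactly when the design measure is a Muckenhoupt $A_2$ weight. If it converges, the inflation is bounded for every doubling measure.

JEL Classification: C13, C14, C21

KEYWORDS: Quantile regression, derivatives, design adaptivity, sparse design, minimax lower bounds, weighted polynomial inequalities

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Fix $\alpha\in(0,1)$ and write $q(t)$ for the conditional $\alpha$-quantile of $Y$ given $X=t$. For a multi-index $\nu$ of order $|\nu|$ and a kernel $K_h=h^{-d}K(\cdot/h)$, put

$$\theta(q)=\int D_x^\nu K_h(t-x)\,q(t)\,dt. \tag{1}$$

An estimator of $D^\nu q(x)$ that is centred at $\theta(q)$ has a bias free of the design. If $d=1$, $K$ is symmetric and $q$ is smooth, that bias has the expansion

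$$\frac{h^2}{2}q^{(\nu+2)}(x)\int u^2K(u)\,du+\frac{h^4}{24}q^{(\nu+4)}(x)\int u^4K(u)\,du+\cdots. \tag{2}$$

Locally linear estimators of the level have a design-free leading bias term (Fan 1992; Fan, Hu and Truong 1994). Goh (2012) calls this weak design adaptivity. He seeks the strong form, in which every term is design-free, by dividing the responses by an estimate of the design density $g$. He expects the gain to be greatest in sparse regions, but his theory concerns a fixed, smooth, positive $g$.

This paper asks how far design adaptivity can be taken in a sparse region, by any estimator. For a doubling design, under the conditions of Section 3, the least squared error compatible with design adaptivity to order $p$ has the exact order

$$\sigma_n^2=\frac1n\int\frac{\{D_x^\nu K_h(t-x)\}^2}{g_{h/B}(t)}\,dt,\qquad g_r(t)=\frac{\Pr(X\in t+[-r,r]^d)}{(2r)^d}. \tag{3}$$

The number $B$ depends only on $p$ and on how fast the estimator is required to discount distant observations. It has order $p$ for a compact window, $\sqrt p$ for Gaussian discounting and $\log p$ for exponential discounting. It is bounded for discounting like $\exp(-\sqrt{|u|})$.

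It follows that any fixed order of adaptivity costs only a constant factor. With exponential or faster discounting, a cost that is bounded over all orders, locations and bandwidths is equivalent to the $A_2$ condition of Muckenhoupt (1972). That condition fails in one dimension as soon as $g$ has a simple zero. With slightly slower discounting the obstruction disappears, even for designs that have no density.

Estimators with the bias of a convolution go back to Gasser and Müller (1984) and Mack and Müller (1989). For positive design densities, comparisons of their variances concern constant factors (Chu and Marron 1991). Locally polynomial quantile regression of fixed degree is analysed by Chaudhuri (1991) and Guerre and Sabbah (2012). Hall et al. (1997) and Gaïffas (2005) find optimal rates where the design density vanishes, but allow the bias to depend on the design.

The closest statistical work concerns linear functionals of a conditional mean. The model used here is approximately linear in the sense of Sacks and Ylvisaker (1978). For Gaussian noise and fixed design, the minimax risk in such models is given by a modulus of continuity (Donoho 1994). Khan and Tamer (2010) show that inverse weighting can destroy the usual rate, and Mou et al. (2023) obtain optimal risks in that situation over reproducing kernel Hilbert spaces. Integrals of $1/g_r$ also appear in Pathak, Ma and Wainwright (2022), with $r$ the bandwidth. The contribution here is to identify the scale $h/B$, with constants uniform in the order, the envelope and the design, and to attain the bound for quantiles when the design and the conditional densities are unknown.

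The analysis rests on a polynomial inequality. For a compact window and $d=1$, it is essentially due to Mastroianni and Totik (2000). For exponential weights without a doubling factor, the orders $\sqrt p$, $\log p$ and $1$ are the classical Markov–Bernstein factors (Nevai and Totik 1986; Lubinsky 2007). The role of Carleman's series in weighted approximation is also classical (Koosis 1988). Proposition 1 treats a general envelope and a general doubling measure together, in any dimension.

Section 2 sets out the problem and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The appendix contains the regularity conditions and the proofs.

## 2 The problem and the estimators

For $u\in\mathbb R^d$ let $|u|=\max_i|u_i|$, and let $Q_r=[-r,r]^d$. The kernel is supported on $Q_1$. Put

$$U_i=\frac{X_i-x}{h},\qquad N=n\Pr(U_1\in Q_1),\qquad w=(-1)^{|\nu|}D^\nu K.$$

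Thus $N$ is the local sample size and $\theta(q)=h^{-|\nu|}\int w(u)q(x+hu)\,du$.

Given an order $p\ge1$ and numbers $8\le a_1\le\dots\le a_p$, define the window, the envelope and the Carleman sum by

$$W=Q_{a_p},\qquad \mathcal E(u)=\prod_{j=1}^p\max\Big(1,\frac{|u|}{a_j}\Big),\qquad B=1+\sum_{j=1}^p\frac1{a_j}.$$

Let $\mathcal Q$ be the class of measurable $q$ for which some polynomial $P$ of degree less than $p$ satisfies

$$|q(x+hu)-P(u)|\le N^{-1/2}\mathcal E(u)\qquad(u\in W). \tag{4}$$

The problem is to estimate $\theta(q)$ uniformly over $\mathcal Q$.

To see why this expresses design adaptivity, consider an estimator with mean $h^{-|\nu|}\int q(x+hu)\,H(du)$, where the signed measure $H$ on $W$ may depend on the design. The coefficients of $P$ are unrestricted. Hence the worst-case bias about $\theta(q)$ is finite only if $H$ and $w$ have the same moments of order less than $p$. This says that the estimator reproduces every term of (2) involving a derivative of order less than $p$.

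The worst-case bias is then $h^{-|\nu|}N^{-1/2}\int\mathcal E\,|H(du)-w\,du|$, so the envelope prescribes how fast distant observations are discounted. Since

$$\mathcal E(u)=\max_{0\le j\le p}\frac{|u|^j}{a_1\cdots a_j}, \tag{5}$$

the product $a_1\cdots a_j$ plays the part of the $j$th absolute moment of the equivalent kernel. The choices $a_j=8$, $8\sqrt j$, $8j$ and $8j^2$ give compact, Gaussian, exponential and stretched exponential discounting.

On $x+hW$ the law of $X$ is assumed proportional to a measure $\mu$ on $\mathbb R^d$ with doubling constant $L\ge2$. Define

$$\bar\mu(A)=\frac{\mu(x+hA)}{\mu(x+hQ_1)},\qquad \bar g(v)=\frac{\bar\mu(v+Q_{1/B})}{(2/B)^d},\qquad V=\int_{Q_1}\frac{w(v)^2}{\bar g(v)}\,dv.$$

A change of variables in (3) gives $\sigma_n^2=h^{-2|\nu|}V/N$. Thus $V$ is the inflation of the usual variance order $h^{-2|\nu|}/N$. Write $\Theta=\log_2L$, $\kappa=\Theta+d+1$ and $\rho_\alpha(e)=e(\alpha-1\{e\le0\})$.

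Two estimators are considered. The first suffices when $p$ is fixed. Let

$$k(u)=\mathcal E(u)^{-2}(1+|u|)^{-\Theta-1}\,1\{u\in W\}.$$

Let $\check P$ minimise $\sum_ik(U_i)\rho_\alpha(Y_i-P(U_i))$ over polynomials of degree less than $p$, and put $\check\theta_n=h^{-|\nu|}\int w\check P$.

The second allows $p$ to grow like a power of $N$. It uses constants $\epsilon_0$ and $C_1$ that depend only on $d$ and $L$ and are fixed in the proofs. A *cell* is a half-open cube of the grid $(\epsilon_0/B)\mathbb Z^d$ that lies in $W$, and $u_J$ denotes the centre of the cell $J$.

1. Using the first half of the sample, let $R_J(P)$ be the lower sample $\alpha$-quantile of the residuals $Y_i-P(U_i)$ with $U_i\in J$. Set it to zero if $J$ is empty. Let $\tilde P$ minimise
$$\max_J\frac{|R_J(P)|}{\mathcal E(u_J)(1+|u_J|)^\kappa}$$
over polynomials of degree less than $p$. The criterion is nonnegative and piecewise affine, so its minimum is attained.

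2. Using the second half, let $\hat S$ minimise $\sum_{U_i\in Q_4}\rho_\alpha(Y_i-\tilde P(U_i)-S(U_i))$ over polynomials of degree at most $m=\lceil C_1B\rceil$. Put
$$\hat\theta_n=h^{-|\nu|}\int w\,(\tilde P+\hat S).$$

Neither estimator requires a density estimate or trimming.

## 3 Main results

The assumptions are stated in Appendix A. Assumption 1 says that the design is doubling. Assumption 2 says that, near the quantile, the conditional density is Lipschitz in the response and bounded away from zero and infinity. Assumption 3 says that $K$ is a polynomial on its support $Q_1$, smooth enough at the edge to be differentiated $\nu$ times.

Throughout, $c$ and $C$ denote positive constants that depend only on $d,\alpha,\nu,K$ and $L$. They do not depend on $p$, the $a_j$, $x$, $h$, $n$ or the particular design.

**Proposition 1.** *Let $\mu$ have doubling constant $L$, and let $4\le a_1\le\dots\le a_p$. Every polynomial $S$ of degree at most $p$ satisfies*

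$$\int_{Q_1}S(v)^2\,\bar g(v)\,dv\le C\int_WS^2k\,d\bar\mu.$$

*Consequently $\big(\int wS\big)^2\le CV\int_WS^2k\,d\bar\mu$.*

The proof shows that a polynomial dominated by the envelope cannot oscillate on a scale finer than $1/B$. It therefore cannot concentrate in a smaller pocket of the design. The lower bound rests on a converse: every frequency up to a multiple of $B$ can be imitated by a polynomial within the envelope.

**Theorem 1.** *Suppose Assumptions 1 and 3 hold, and let $Y-q(X)$ be independent of $X$ and normal with variance one and $\alpha$-quantile zero.*

1. *For every $n$ and every estimator $T$, even one that knows the design and the error law, there is an infinitely differentiable $q\in\mathcal Q$ with*
$$\Pr\big(|T-\theta(q)|\ge c\,\sigma_n\big)>\tfrac13.$$

2. *Let $a_j\equiv8$ and $p>|\nu|$, and let the design be proportional to $\mu$ on $x+hQ_{19}$. Let $\Lambda$ be any linear functional on polynomials of degree less than $p$ with $\Lambda(P)=D^\nu P(0)$ whenever $\deg P\le|\nu|$. Suppose that for each $t\in Q_{11}$ an estimator $T_t$, using only the observations with $|U_i-t|\le8$, satisfies*
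$$\Pr\Big(\big|T_t-h^{-|\nu|}\Lambda\big(q(x+ht+h\,\cdot\,)\big)\big|>\varsigma\Big)\le\tfrac13$$
*for every polynomial $q$ of degree less than $p$. Then*
$$\varsigma^2\ge\frac{c}{Nh^{2|\nu|}}\int_{Q_1}\frac{dv}{\bar g(v)}.$$

The second part shows that, for compact windows, the cost cannot be avoided by replacing (2) with another design-free expansion used at all nearby locations. It covers the expansion generated by the Gaussian kernel, which is used in the simulations of Goh (2012).

**Theorem 2.** *Suppose Assumptions 1–3 hold. For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon,d,\alpha,\nu,K$ and $L$, with the following property. If $N\ge C_\epsilon(Ba_p)^{50\kappa}$ and $q\in\mathcal Q$, then*

$$\Pr\big(|\hat\theta_n-\theta(q)|>C_\epsilon\sigma_n\big)\le\epsilon.$$

**Theorem 3.** *Fix $p>|\nu|$ and $a_1,\dots,a_p$. Consider any sequence of laws, points and bandwidths satisfying Assumptions 1–3, with $q\in\mathcal Q$ and $N\to\infty$. Let*

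$$\delta_n=\sqrt N\min_{\deg P<p}\ \sup_{u\in W}\frac{|q(x+hu)-P(u)|}{\mathcal E(u)}.$$

*There are numbers $0<s_n\le C\sigma_n$ and $|b_n|\le C\delta_n\sigma_n$ such that $(\check\theta_n-\theta(q)-b_n)/s_n$ converges in distribution to the standard normal law.*

Theorems 1 and 2 show that $V$ is the exact price, up to constants, whenever the sample-size condition holds. Recall that $g$ is an $A_2$ weight if

$$\sup_I\ \operatorname{vol}(I)^{-2}\int_Ig\int_Ig^{-1}<\infty,$$

where the supremum is over cubes.

**Corollary 1.** *Let $\mu$ be doubling on $\mathbb R^d$, let $K$ satisfy Assumption 3, and fix an infinite sequence $8\le a_1\le a_2\le\cdots$. Let $V^*$ be the supremum of $V$ over all $x\in\mathbb R^d$, $h>0$ and $p\ge1$.*

1. *Always $c\le V\le CB^{\Theta-d}$. In particular, $V^*<\infty$ if $\sum_j1/a_j<\infty$.*
2. *If $\sum_j1/a_j=\infty$, then $V^*<\infty$ if and only if $\mu$ has a density that is an $A_2$ weight.*

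**Remark 1.** Suppose $q$ has bounded derivatives of a fixed order $j\le p$ on the window. By Taylor's theorem and (5), the left side of (4) can be made $O(h^j)\mathcal E(u)$. Hence, if $\sqrt Nh^j\to0$, then eventually $q\in\mathcal Q$, and $\delta_n\to0$. The departure of $\check\theta_n$ from the design-free centring is then negligible relative to $\sigma_n$.

**Remark 2.** Take $a_j=8j^2$ and a fixed design that is proportional to a doubling measure near $x$. Let $h\le n^{-\eta}$ for some $\eta>0$, let $N\to\infty$, and let $p\to\infty$ so slowly that $ha_p\to0$ and $N/a_p^{50\kappa}\to\infty$. Under Assumptions 2 and 3, Theorem 2 gives

$$\hat\theta_n=\theta(q)+O_p\big(h^{-|\nu|}N^{-1/2}\big)$$

uniformly over $\mathcal Q$. This class eventually contains any given infinitely differentiable $q$. Adaptivity to all orders is thus obtained at the usual rate even when $\int(D_x^\nu K_h)^2/g=\infty$, in which case inverse-density weights have infinite variance.

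## 4 Examples

**A dip in the design.** Let $\mu$ have density $(\tau^2+\|t-t_0\|^2)^{\gamma/2}$, where $\|\cdot\|$ is the Euclidean norm, $\gamma>0$ and $0\le\tau\le h$. Its doubling constant is bounded in terms of $\gamma$ and $d$. For $\tau>0$ the density is smooth and positive.

Place the dip at $t_0=x+hv_0$, where $v_0$ is a fixed interior point of $Q_1$ with $w(v_0)\ne0$. Put $B_*=\min(B,h/\tau)$. Then $\bar g(v)\asymp(|v-v_0|+1/B_*)^\gamma$ on $Q_1$, and so

$$V\asymp\begin{cases}1,&\gamma<d,\\ 1+\log B_*,&\gamma=d,\\ B_*^{\gamma-d},&\gamma>d.\end{cases}$$

For $\tau=0$ and large $p$, the unavoidable inflation has the following orders.

| Discounting | $a_j$ | $B$ | $V$ if $\gamma=d$ | $V$ if $\gamma>d$ |
|---|---|---|---|---|
| Compact | $8$ | $p$ | $\log p$ | $p^{\gamma-d}$ |
| Gaussian | $8\sqrt j$ | $\sqrt p$ | $\log p$ | $p^{(\gamma-d)/2}$ |
| Exponential | $8j$ | $\log p$ | $\log\log p$ | $(\log p)^{\gamma-d}$ |
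| Stretched exponential | $8j^2$ | $1$ | $1$ | $1$ |

**A design with no density.** Let $d=1$. Give each interval between consecutive integers mass one, and divide the mass of every triadic interval among its thirds in the proportions $\frac14,\frac12,\frac14$. This classical measure is singular. It is doubling because adjacent triadic intervals of equal length have masses within a factor of two.

Take $\nu=0$ and the uniform kernel, and let $[x-h,x+h]$ be a triadic interval. Each subdivision multiplies $\sum_I\operatorname{vol}(I)^2/\bar\mu(I)$ by $(4+2+4)/9$. Hence $V\asymp B^{\log_3(10/9)}$. There is no density to divide by, yet with $a_j=8j^2$ the price stays bounded as $p\to\infty$.

## 5 Conclusion

For doubling designs, compactly supported polynomial kernels and sufficiently large local samples, design adaptivity costs as much as inverse weighting by the design averaged at scale $h/B$. This limits what any estimator can achieve in a sparse region. It also shows that adaptivity to all orders remains affordable beyond the range of inverse-density weighting, provided that the Carleman series converges.

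The constants and the sample-size condition in Theorem 2 have not been optimised. Designs with gaps are not doubling and are not covered.

# Appendix

## A Regularity conditions

**Assumption 1 (Design).** There is a Borel measure $\mu$ on $\mathbb R^d$ with

$$0<\mu(t+Q_{2r})\le L\,\mu(t+Q_r)<\infty\qquad(t\in\mathbb R^d,\ r>0).$$

On $x+hW$ the law of $X$ is a positive multiple of $\mu$.

**Assumption 2 (Conditional distributions).** For $t\in x+hW$, the law of $\varepsilon=Y-q(X)$ given $X=t$ assigns mass $\alpha$ to $(-\infty,0]$. On $[-1/L,1/L]$ it has a density that is $L$-Lipschitz and takes values in $[1/L,L]$.

**Assumption 3 (Kernel).** $K$ integrates to one, agrees with a polynomial on $Q_1$ and vanishes elsewhere. If $\nu\ne0$, then $K\in C^{|\nu|-1}(\mathbb R^d)$.

**Remark 3.** The constant $L\ge2$ is taken large enough for the normal errors of Theorem 1 to satisfy Assumption 2. No continuity of the conditional density in the covariate is needed. Assumption 3 implies that $w$ is a polynomial on $Q_1$ and that $\int w(u)u^\nu\,du=\nu!$.

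## B Proof of Proposition 1

### B.1 Preliminaries

Iterating the doubling condition gives

$$\bar\mu(u+Q_r)\le L\Big(1+\frac{r+|u-v|}{r'}\Big)^{\Theta}\bar\mu(v+Q_{r'}). \tag{6}$$

Since $\bar\mu(Q_1)=1$, summation over dyadic shells gives $\int\mathcal E^2k\,d\bar\mu\le C$.

Fix an even $C^2$ function $\lambda_1$ that is nondecreasing on $[0,\infty)$, vanishes on $[-3/4,3/4]$ and equals $\log(4|t|)$ for $|t|\ge1$. Put $\lambda(u)=\sum_i\lambda_1(u_i)$, so that

$$e^{\lambda(u)}\ge\max(1,|u|)\ge(1+|u|)/2.$$

For $v\in Q_1$ define

$$\phi_v(u)=\sum_{j=1}^p\lambda(u/a_j)+p\,\lambda(u/a_p)+\kappa\,\lambda\big(B(u-v)\big).$$

Because $a_1\ge4$,

$$\phi_v(v)=0,\qquad e^{\phi_v(u)}\ge c\,\mathcal E(u)(1+B|u-v|)^\kappa. \tag{7}$$

Because $p/a_p\le B$, the function $\phi_v$ is $CB$-Lipschitz. The constants in the next two lemmas depend only on $d$ and $L$.

**Lemma 1.** *If a polynomial $S$ satisfies $|S|\le Me^{\phi_v}$ on $\mathbb R^d$, then*

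$$|S(u+iy)|\le Me^{\phi_v(u)+CB|y|}\qquad(u,y\in\mathbb R^d),$$

*and $Se^{-\phi_v}$ is $CBM$-Lipschitz.*

*Proof.* The functions $\lambda_1''$ and $\lambda_1(t)-\log(1+|t|)$ are bounded. Hence

$$\lambda_1(t+s)+\lambda_1(t-s)-2\lambda_1(t)\le C\min\{s^2,\log(2+|s|)\}.$$

The right side is integrable against $s^{-2}ds$. Therefore, for real $y\ne0$,

$$\frac1\pi\int\frac{|y|}{s^2+y^2}\lambda_1(t+s)\,ds\le\lambda_1(t)+C|y|.$$

For a translate of $\lambda_1(\cdot/a)$, the last term becomes $C|y|/a$.

Every complex polynomial $R$ of one variable satisfies the Poisson inequality

$$\log|R(t+iy)|\le\frac1\pi\int\frac{|y|}{s^2+y^2}\log|R(t+s)|\,ds,$$

as is seen by treating each linear factor. Now $\phi_v$ is a sum of functions of single coordinates, and

$$\sum_j1/a_j+p/a_p+\kappa B\le(2+\kappa)B.$$

Applying the Poisson inequality to one coordinate at a time proves the first claim. Cauchy's estimate on discs of radius $1/B$ then gives $|\nabla S|\le CBMe^{\phi_v}$. Since $\phi_v$ is $CB$-Lipschitz, the second claim follows. ∎

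The next argument adapts the maximal function device of Peetre (1975).

**Lemma 2.** *If $\epsilon_0\in(0,1]$ is small enough, the following holds for every $v\in Q_1$ and every nonzero real polynomial $S$ of degree at most $p$. The number $M=\sup_{\mathbb R^d}|S|e^{-\phi_v}$ is finite, and there is a cell on which $S$ has constant sign and $|S|e^{-\phi_v}\ge M/2$.*

*Proof.* Suppose $|u_i|>a_p$. By Chebyshev's bound on the growth of a polynomial, $u_i$ can be replaced by some $t\in[-a_p/2,a_p/2]$ to give a point $u'$ with

$$|S(u)|\le(4|u_i|/a_p)^p\,|S(u')|.$$

In passing from $u$ to $u'$, the term $p\lambda(\cdot/a_p)$ falls by $p\log(4|u_i|/a_p)$. No other term of $\phi_v$ rises, since $|u_i|\ge|t|$ and

$$|u_i-v_i|\ge a_p-1\ge a_p/2+1\ge|t-v_i|.$$

Thus $|S|e^{-\phi_v}$ is at least as large at $u'$ as at $u$. Repeating this for each coordinate shows that $M$ is attained at some $u^*\in W$.

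There is a cell all of whose points lie within $2\epsilon_0/B$ of $u^*$. By Lemma 1, $Se^{-\phi_v}$ differs on that cell from its value at $u^*$ by at most $C\epsilon_0M$. Choose $\epsilon_0$ so that $C\epsilon_0\le1/2$. ∎

### B.2 Conclusion

Fix $v\in Q_1$ and take the cell $J$ given by Lemma 2. By (7), for all $u\in J$,

$$S(v)^2\le M^2\le C\,S(u)^2\mathcal E(u)^{-2}(1+B|u-v|)^{-2\kappa}.$$

By (6), also $\bar g(v)\le CB^d(1+B|u-v|)^\Theta\bar\mu(J)$ for $u\in J$. Multiply these bounds, average over $J$ with respect to $\bar\mu$, and enlarge the domain to $W$. This gives

$$S(v)^2\bar g(v)\le C\int_WS^2\mathcal E^{-2}\,B^d(1+B|u-v|)^{\Theta-2\kappa}\,d\bar\mu(u).$$

Since $2\kappa-\Theta\ge(\Theta+1)+(d+1)$ and $1+B|u-v|\ge(1+|u|)/2$,

$$\int_{Q_1}B^d(1+B|u-v|)^{\Theta-2\kappa}\,dv\le C(1+|u|)^{-\Theta-1}.$$

Integration over $v$ proves the first inequality of the proposition. The second follows from the Cauchy–Schwarz inequality. ∎

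## C Proofs of Theorems 1–3 and Corollary 1

### C.1 Preliminaries

By (6), $\bar g\ge cB^{d-\Theta}$ on $Q_1$. Also $\int_{Q_1}\bar g\le\bar\mu(Q_2)\le L$, so the Cauchy–Schwarz inequality gives $V\ge(\int|w|)^2/L$. Hence

$$c\le V\le CB^{\Theta-d}. \tag{8}$$

**Lemma 3.** *Let $B\ge16$ and $c_0=1/(4e^2)$. For $\xi\in\mathbb R^d$ with $\sum_i|\xi_i|\le c_0B$, there is a complex polynomial $S_\xi$ of degree less than $p$, continuous in $\xi$, such that*

$$|e^{i\xi\cdot u}-S_\xi(u)|\le Ce^{-\sqrt B}\,\mathcal E(u)\qquad(u\in\mathbb R^d).$$

*Proof.* For $l\ge3$, let $n_l$ be the number of $j$ with $2^l\le a_j<2^{l+1}$. Let $\mathcal E_l$ be the product of the corresponding factors of $\mathcal E$. Then $\sum_ln_l2^{-l}\ge B-1$.

Retain only those $l$ for which $n_l\ge\sqrt B\,2^{l/2}$. The others contribute at most $\frac54\sqrt B$ to this sum, so the sum $B'$ over the retained indices is at least $B/2$.

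For each retained $l$ put $\xi^{(l)}=\xi\,n_l2^{-l}/B'$, so that $\sum_l\xi^{(l)}=\xi$. Let $T_l$ be the Taylor polynomial of $e^{i\xi^{(l)}\cdot u}$ of degree $n_l-1$. Its error is at most

$$\frac{|\xi^{(l)}\cdot u|^{n_l}}{n_l!}\le\big(2ec_0\,2^{-l}|u|\big)^{n_l}=e^{-n_l}\Big(\frac{|u|}{2^{l+1}}\Big)^{n_l}\le e^{-n_l}\mathcal E_l(u).$$

Set $S_\xi=\prod_lT_l$, which has degree less than $p$. Since each $\mathcal E_l\ge1$, its error is at most

$$\prod_l(1+e^{-n_l}\mathcal E_l)-1\le\mathcal E\Big\{\prod_l(1+e^{-n_l})-1\Big\}\le Ce^{-\sqrt B}\mathcal E.\qquad∎$$

**Lemma 4.** *Let $w$ be any nonzero polynomial on $Q_1$, extended by zero, and let $V=\int_{Q_1} w^2/\bar g$. There are a $C^\infty$ function $\chi$ supported in $Q_3$, and real polynomials $P_t$ of degree less than $p$, continuous in $t\in\mathbb R^d$, such that*

$$\int\chi^2d\bar\mu\le1,\qquad\int w\chi\ge c\sqrt V,\qquad|\chi(u+t)-P_t(u)|\le\mathcal E(u)\quad\text{for all }u,t.$$

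*Here $c$ depends only on $w,d$ and $L$. If $w\ge0$, then $\chi\ge0$.*

*Proof.* It suffices to obtain the two upper bounds up to constant factors and then rescale. If $B$ is below a constant $B_0$, then $V\le C$. In that case take $P_t=0$, and let $\chi$ be a fixed bump with the sign of $w$, supported on a cube where $w$ does not vanish. Assume from now on that $B\ge B_0$.

Fix a Schwartz function $\varphi\ge0$ with integral one whose Fourier transform is supported in $\{\sum_i|\xi_i|\le1\}$. Divide $Q_1$ into $l^d$ equal cubes $I$, and let $M_I=\sup_I|w|$. By equivalence of norms on polynomials of fixed degree, the concentric cube of half the side contains a point $v_I$ with $|w(v_I)|\ge cM_I$. For the same reason,

$$|w(v_I+y/l)-w(v_I)|\le CM_I\,|y|(1+|y|)^{\deg w}\qquad(y\in\mathbb R^d).$$

Indeed, the point stays in $I$ when $|y|<1/2$, and for larger $|y|$ the polynomial growth bound suffices.

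It follows that, for a small constant $\eta\in(0,1]$ not depending on $l$, the functions $\varphi_I(u)=\varphi(l(u-v_I)/\eta)$ satisfy

$$\operatorname{sign}(w(v_I))\int w\varphi_I\ge cM_Il^{-d}.$$

Take $B_0=\max\{16,2/(c_0\eta)\}$ and $l=\lfloor c_0\eta B\rfloor$. Define

$$b_I=\operatorname{sign}(w(v_I))\frac{M_Il^{-d}}{\bar\mu(I)},\qquad V'=\sum_Ib_I^2\,\bar\mu(I),\qquad\psi=\frac1{\sqrt{V'}}\sum_Ib_I\varphi_I.$$

By (6), $\bar g\asymp l^d\bar\mu(I)$ on $I$. Hence $V'\ge cV$, and $\int w\psi\ge c\sqrt{V'}\ge c\sqrt V$.

The rapid decay of $\varphi$ and (6) give $\sum_I\varphi_I\le C$ and $\int\varphi_I\,d\bar\mu\le C\bar\mu(I)$. By the Cauchy–Schwarz inequality,

$$\int\psi^2d\bar\mu\le\frac C{V'}\sum_Ib_I^2\int\varphi_I\,d\bar\mu\le C,$$

and

$$\frac{\sum_I|b_I|}{\sqrt{V'}}\le\Big(\sum_I\frac1{\bar\mu(I)}\Big)^{1/2}\le CB^{(d+\Theta)/2}.$$

The last bound has two consequences. First, $|\psi|\le C$ outside $Q_2$, by the rapid decay of $\varphi$. Second, $\psi(u)=\int\hat\psi(\xi)e^{i\xi\cdot u}d\xi$ with $\int|\hat\psi|\le CB^{(d+\Theta)/2}$, and $\hat\psi$ is supported where $\sum_i|\xi_i|\le l/\eta\le c_0B$.

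Put $P_t=\operatorname{Re}\int\hat\psi(\xi)e^{i\xi\cdot t}S_\xi\,d\xi$. Lemma 3 gives

$$|\psi(u+t)-P_t(u)|\le CB^{(d+\Theta)/2}e^{-\sqrt B}\mathcal E(u)\le C\mathcal E(u).$$

Finally let $\chi=\zeta\psi$, where $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to one on $Q_2$ and supported in $Q_3$. Then $|\chi-\psi|\le C$ and $\int w\chi=\int w\psi$. ∎

The last lemma is the convexity argument of Pollard (1991) and Knight (1998), with the dimension allowed to grow. Write $f(u)$ for the conditional density of $\varepsilon$ at zero given $U=u$.

Let $k_0$ be either $k$ or the indicator of $Q_4$. Let $z=(z_1,\dots,z_D)^\top$ be polynomials that are orthonormal in $L^2(k_0f\,d\bar\mu)$. Suppose the responses are

$$Z_i=z(U_i)^\top\beta_0+r(U_i)+\varepsilon_i,$$

and let $\hat\beta$ minimise $\sum_ik_0(U_i)\rho_\alpha(Z_i-z(U_i)^\top\beta)$. Define

$$\Xi=\frac1{\sqrt N}\sum_ik_0(U_i)z(U_i)\big(\alpha-1\{\varepsilon_i\le0\}\big),\qquad \Upsilon=\sqrt N\int rz\,k_0f\,d\bar\mu.$$

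For every $\omega\in\mathbb R^D$, orthonormality and Bessel's inequality give

$$\mathbb E\,\Xi=0,\qquad\operatorname{Var}(\omega^\top\Xi)\le L\|\omega\|^2,\qquad\|\Upsilon\|^2\le N\int r^2k_0f\,d\bar\mu. \tag{9}$$

**Lemma 5.** *Under Assumptions 1 and 2, suppose that $\|z\|$ and $\sqrt N|r|$ are at most $N^{1/50}$ on the support of $k_0$. Then, as $N\to\infty$,*

$$\big\|\sqrt N(\hat\beta-\beta_0)-\Xi-\Upsilon\big\|\to0$$

*in probability, uniformly over all configurations satisfying these conditions.*

*Proof.* Since $\int k_0\,d\bar\mu\le C$, the dimension satisfies $D=\int\|z\|^2k_0f\,d\bar\mu\le CN^{1/25}$.

For $\beta\in\mathbb R^D$ put $t_\beta=N^{-1/2}z^\top\beta-r$. Knight's identity states that

$$\rho_\alpha(e-t)-\rho_\alpha(e)=-t(\alpha-1\{e\le0\})+\Psi(e,t),\qquad\Psi(e,t)=\int_0^t\big(1\{e\le s\}-1\{e\le0\}\big)ds.$$

Hence $\sqrt N(\hat\beta-\beta_0)$ minimises the convex function

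$$G(\beta)=-\beta^\top\Xi+G_2(\beta),\qquad G_2(\beta)=\sum_ik_0(U_i)\Psi(\varepsilon_i,t_\beta(U_i)).$$

On the ball $\|\beta\|\le N^{1/40}$ one has $|t_\beta|\le\tau:=2N^{-9/20}$ on the support of $k_0$. The summands of $G_2$ lie in $[0,\tau]$. For large $N$, Assumption 2 gives

$$\mathbb E\,G_2(\beta)=\frac N2\int t_\beta^2k_0f\,d\bar\mu+O(N\tau^3),\qquad\operatorname{Var}G_2(\beta)\le CN\tau^3.$$

The ball has a $1/N$-net whose cardinality has logarithm at most $CD\log N$. Both $G_2$ and its mean have Lipschitz constant $O_p(N^{1/2+1/50})$. Bernstein's inequality on the net therefore yields

$$\sup_{\|\beta\|\le N^{1/40}}|G_2-\mathbb E\,G_2|=O_p\Big(\sqrt{N\tau^3D\log N}+\tau D\log N+N^{-1/2+1/50}\Big)=o_p(1).$$

Thus, uniformly on the ball,

$$G(\beta)=\tfrac12\|\beta-\Xi-\Upsilon\|^2+(\text{a term free of }\beta)+o_p(1).$$

By (9), $\|\Xi+\Upsilon\|=O_p(N^{1/50})$. For any fixed $\eta>0$, with probability tending to one the sphere of radius $\eta$ about $\Xi+\Upsilon$ lies in the ball, and $G$ is larger on that sphere than at its centre. By convexity every minimiser then lies inside the sphere. ∎

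### C.2 Proof of Theorem 1

With the stated normal errors, the Kullback–Leibler divergence between the samples generated by $q_0$ and $q_1$ is $\frac n2\mathbb E\{q_1(X)-q_0(X)\}^2$. If this is at most $1/18$, Pinsker's inequality bounds the total variation distance by $1/6$. Every test between the two then has an error probability of at least $5/12$ under one of them.

*Part 1.* Take $q_0=0$ and $q_1(x+hu)=\chi(u)/(3\sqrt N)$, with $\chi$ from Lemma 4. Both are infinitely differentiable and belong to $\mathcal Q$. The divergence is at most $1/18$, and

$$\theta(q_1)-\theta(q_0)\ge c\,h^{-|\nu|}\sqrt{V/N}=c\,\sigma_n.$$

Under one of the two laws, $T$ errs by at least half this separation with probability at least $5/12$.

*Part 2.* For a polynomial $P$ of degree less than $p$, write

$$\|P\|_t^2=\int_{t+Q_8}P(u-t)^2\,d\bar\mu(u).$$

Compare $q_0=0$ with $q_1(x+hu)=P(u-t)$, using only the observations available to $T_t$. If $\|P\|_t\le1/(3\sqrt N)$, the testing bound forces $h^{-|\nu|}|\Lambda(P)|\le2\varsigma$. By linearity,

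$$|\Lambda(P)|\le6\varsigma h^{|\nu|}\sqrt N\,\|P\|_t\qquad(t\in Q_{11}). \tag{10}$$

Apply Lemma 4 to the indicator of $Q_1$. This gives $\chi\ge0$ with

$$\int\chi\ge c\Big(\int_{Q_1}1/\bar g\Big)^{1/2}.$$

Since $\mathcal E=1$ on $Q_8$, the polynomials $P_t$ satisfy $\|P_t\|_t\le1+\bar\mu(Q_{19})^{1/2}\le C$ for $t\in Q_{11}$.

Define

$$\bar P(u)=\int_{Q_{11}}t^\nu P_t(u)\,dt,\qquad R(u)=\int(s-u)^\nu\chi(s)\,ds.$$

For $u\in Q_8$ one has $R(u)=\int_{Q_{11}}t^\nu\chi(u+t)\,dt$, because $\chi$ is supported in $Q_3$. Hence $|\bar P-R|\le C$ on $Q_8$.

Apply (10) to each $P_t$ at $t$, and to $\bar P-R$ at $t=0$. This gives $|\Lambda(R)|\le C\varsigma h^{|\nu|}\sqrt N$. But $R$ has degree $|\nu|$, so $|\Lambda(R)|=|D^\nu R(0)|=\nu!\int\chi$. The claim follows. ∎

### C.3 Proof of Theorem 2

Let $P_0$ be a polynomial satisfying (4). Each half of the sample has a local sample size between $N/3$ and $N$.

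**First step: the preliminary fit.** Let $e_J$ be the lower sample $\alpha$-quantile of the errors in the cell $J$, and let $0<t\le1/L$. If $J$ is empty or $|e_J|>t$, then one of the sums

$$\sum_i1_J(U_i)\big(1\{\varepsilon_i\le t\}-\alpha\big),\qquad\sum_i1_J(U_i)\big(\alpha-1\{\varepsilon_i<-t\}\big)$$

is nonpositive. Each sum has mean at least $cN\bar\mu(J)t$ and variance at most $N\bar\mu(J)$. By Chebyshev's inequality, the event has probability at most $C/(N\bar\mu(J)t^2)$.

For a constant $A\ge1$, take

$$t_J=AN^{-1/2}\{B(1+|u_J|)\}^\kappa.$$

The sample-size condition makes $t_J\le1/L$ when $C_\epsilon$ is large relative to $A$. By (6), $\bar\mu(J)\ge c\{B(1+|u_J|)\}^{-\Theta}$. The exceptional probabilities therefore sum to at most

$$CA^{-2}\sum_J\{B(1+|u_J|)\}^{\Theta-2\kappa}\le CA^{-2}.$$

Choose $A$ to make this at most $\epsilon/2$, and work outside the exceptional event.

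Write $H_J=\mathcal E(u_J)(1+|u_J|)^\kappa$. Since $\log\mathcal E$ is $B$-Lipschitz, $\mathcal E\asymp\mathcal E(u_J)$ on $J$. Hence

$$|R_J(P_0)|\le CN^{-1/2}\mathcal E(u_J)+t_J\le CAB^\kappa N^{-1/2}H_J\qquad\text{for all }J.$$

The final bound also holds for $R_J(\tilde P)$, by the definition of $\tilde P$.

Let $\Delta=\tilde P-P_0$. If $\Delta$ has constant sign and modulus at least $t$ on $J$, then $|R_J(\tilde P)-R_J(P_0)|\ge t$. By (7), $e^{\phi_0}\ge cH_J$ on $J$. Lemma 2 with $v=0$ now gives

$$|\Delta|\le CAB^\kappa N^{-1/2}e^{\phi_0}\qquad\text{on }\mathbb R^d.$$

**Second step: reduction of the degree.** Since $a_1\ge8$, on $Q_5$ one has $\phi_0(u)=\kappa\lambda(Bu)\le CB$. By Lemma 1,

$$|\Delta(u+iy)|\le AN^{-1/2}e^{C'B}\qquad(|u|\le5,\ |y|\le3),$$

where $C'$ depends only on $d$ and $L$.

This region contains the product of the Bernstein ellipses with foci $\pm4$ and parameter $2$. The tensor Chebyshev coefficient of $\Delta$ on $Q_4$ with index $(j_1,\dots,j_d)$ therefore has modulus at most

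$$2^d\,2^{-(j_1+\dots+j_d)}AN^{-1/2}e^{C'B}.$$

Truncating the expansion at total degree $m$ leaves an error of at most $C2^{-m/2}AN^{-1/2}e^{C'B}$. For a suitable $C_1=C_1(d,L)$ and $m=\lceil C_1B\rceil$, this is at most $AN^{-1/2}$.

Since $\mathcal E=1$ on $Q_4$, there is thus a polynomial $S_0$ of degree at most $m$ with

$$q(x+hu)-\tilde P(u)=S_0(u)+r(u),\qquad|r|\le(A+1)N^{-1/2}\quad\text{on }Q_4.$$

**Third step: the final fit.** Condition on the first half of the sample. Let $z$ be an orthonormal basis of the polynomials of degree at most $m$ in $L^2(1_{Q_4}f\,d\bar\mu)$.

By Markov's inequality for polynomials, each such polynomial has at least half its maximum modulus over $Q_4$ on some subcube of side $c/m^2$. By (6), that subcube has $\bar\mu$-measure at least $cm^{-2\Theta}$. Hence $\|z\|\le CB^\Theta$ on $Q_4$. The sample-size condition therefore allows Lemma 5 to be applied to the second half, whose local sample size is denoted by $N_2$.

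Let $\omega=\int wz$. Apply Proposition 1 with degree $m$ and $a_j\equiv4$. Its Carleman sum $1+m/4$ is comparable to $B$, so by (6) its averaged design is comparable to $\bar g$. It follows that $\|\omega\|^2\le CV$.

Lemma 5 gives

$$h^{|\nu|}\{\hat\theta_n-\theta(q)\}=\int w(\hat S-S_0)-\int wr=N_2^{-1/2}\omega^\top\{\Xi+\Upsilon+o_p(1)\}-\int wr,$$

where the remainder is small in Euclidean norm. By (9), $\operatorname{Var}(\omega^\top\Xi)\le CV$ and $\|\Upsilon\|\le CA$. Also $|\int wr|\le CAN^{-1/2}$, and $V\ge c$ by (8).

For $C_\epsilon$ large, the right side therefore has modulus at most $C_\epsilon\sqrt{V/N}$ with conditional probability at least $1-\epsilon/2$. ∎

### C.4 Proof of Theorem 3

Let $P_0$ attain the minimum defining $\delta_n$, and put $r(u)=q(x+hu)-P_0(u)$. Let $z$ be an orthonormal basis of the polynomials of degree less than $p$ in $L^2(kf\,d\bar\mu)$.

Since $p$ and the $a_j$ are fixed, $k$ is bounded below on $W$. Markov's inequality and (6) then show that $\|z\|$ is bounded on $W$ along the sequence. So is $\sqrt N|r|$. Lemma 5 applies, and with $\omega=\int wz$ it gives

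$$h^{|\nu|}\{\check\theta_n-\theta(q)\}=N^{-1/2}\omega^\top\{\Xi+\Upsilon+o_p(1)\}-\int wr.$$

Set

$$s_n^2=\frac{\operatorname{Var}(\omega^\top\Xi)}{Nh^{2|\nu|}},\qquad b_n=h^{-|\nu|}\Big(N^{-1/2}\omega^\top\Upsilon-\int wr\Big).$$

Proposition 1 gives $\|\omega\|^2\le CV$. By (9),

$$\|\Upsilon\|^2\le L\delta_n^2\int\mathcal E^2k\,d\bar\mu\le C\delta_n^2.$$

Together with (8), (9) and $|\int wr|\le C\delta_nN^{-1/2}$, this proves the stated upper bounds on $s_n$ and $b_n$.

Because $\int wu^\nu\,du=\nu!$ and $p>|\nu|$, the vector $\omega$ is nonzero. Moreover,

$$\operatorname{Var}(\omega^\top\Xi)=\alpha(1-\alpha)\int k^2(\omega^\top z)^2d\bar\mu\ge c\,\big(\min_Wk\big)\|\omega\|^2.$$

Hence $s_n>0$, and the remainder is negligible after standardisation. The standardised summands of $\omega^\top\Xi$ are uniformly $O(N^{-1/2})$, so Lindeberg's theorem completes the proof. ∎

### C.5 Proof of Corollary 1

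Part 1 follows from (8).

For part 2, let $g$ be the density of the absolutely continuous part of $\mu$, and let $g^\circ$ be the corresponding density for $\bar\mu$.

Suppose $\mu=g\,dt$ with $g\in A_2$. By Jensen's inequality, $1/\bar g(v)$ is at most the average of $1/g^\circ$ over $v+Q_{1/B}$. Hence $V\le C\int_{Q_2}1/g^\circ$. Since $\int_{Q_2}g^\circ\ge1$, this is at most a multiple of the $A_2$ constant of $g$.

Conversely, suppose $V^*<\infty$ and $\sum_j1/a_j=\infty$. Fix $x$ and $h$ and let $p\to\infty$, so that $B\to\infty$. By Lebesgue's differentiation theorem, $\bar g\to g^\circ$ almost everywhere. Fatou's lemma gives $\int_{Q_1} w^2/g^\circ\le V^*$.

Choose a cube $I_0\subset Q_1$ on which $|w|\ge c$. Every cube $I$ equals $x+hI_0$ for some $x$ and $h$. Undoing the rescaling and using $\mu(I)\le\mu(x+hQ_1)$ gives

$$\frac{\mu(I)}{\operatorname{vol}(I)^2}\int_I\frac1g\le CV^*\qquad\text{for every cube }I. \tag{11}$$

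Since $\operatorname{vol}(I)^2\le\int_Ig\int_Ig^{-1}$, it follows that $\mu(I)\le CV^*\int_Ig$. Decomposition into dyadic cubes extends this inequality to open sets, so $\mu$ has no singular part. Inequality (11) is then the $A_2$ condition. ∎
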